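# A stationary response adaptive design with a bounded gap to the Bayes optimum under restricted randomization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Response adaptive trials of $K$ treatments are considered in which every treatment must be given with probability at least a fixed $\gamma\in(0,1/K)$. The reward counts the $n$ trial subjects and, for each of them, $\lambda\ge0$ outside patients who receive the currently recommended treatment. Responses are immediate and come from a one-parameter exponential family, and the prior has a Lipschitz density on a compact cube of means. It is proven that the optimal expected reward is $nV^*-\kappa J\log n+O(1)$. Here $V^*$ is the optimal average reward, $J$ is an explicit integral of the prior, and $\kappa$ depends only on $K$, $\gamma$ and $\lambda$. One stationary design, which uses neither $n$ nor the prior, falls short of this optimum by an amount bounded in $n$. It is a biased coin driven by the Wald statistic and the allocation proportion of the two leading treatments, with the same decision function for every response family. For two treatments and $J>0$, simply favouring the larger sample mean loses at least a further multiple of $\log n$.

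*MSC:* 62L05; 62P10; 90C40

*Keywords:* Bayes regret; Individual and collective ethics; Markov decision process; Response adaptive design; Restricted randomization

## 1. Introduction

A clinical trial serves two groups of people. Its subjects gain from receiving the treatment that now looks best (individual ethics), while patients outside it gain from a reliable comparison (collective ethics). Response adaptive designs (RADs) try to reconcile these interests by letting the allocation probabilities follow the data; see Robertson et al. (2023) for a review. To keep the trial randomized, it is common to require that no allocation probability fall below some $\gamma>0$.

The best design under this restriction solves a Markov decision process. Cheng and Berry (2007), Williamson et al. (2017) and Baas et al. (2024) compute such designs by backward induction. The solution depends on the prior and on the trial size $n$, and for $K$ treatments with binary responses it involves of order $n^{2K}$ states. Yi and Wang (2023) sought instead a stationary policy for two treatments, based on the observed treatment effect and applicable to general responses, and they used the average reward criterion. That criterion is met by every design that eventually gives the best treatment the largest permitted probability. It therefore leaves open how close a stationary policy can come to the exact optimum, and which one to use.

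Related asymptotic results do not have the precision needed to answer this. Without restriction on the randomization, Lai (1987) found the leading term of the Bayes regret, which is of order $(\log n)^2$. Degenne et al. (2018) studied the similar setting of free extra observations at fixed parameters, up to multiplicative constants and iterated logarithms. Komiyama et al. (2021) determined the Bayes risk of a final recommendation within a constant factor, and showed that near ties of the two best treatments dominate it. Qin and Russo (2024) obtained a first-order frontier between regret and trial length at fixed parameters. Diffusion approximations to the dynamic program (Kolnogorov (2017); Zhu et al. (2022); Adusumilli (2025)) describe the reward on the scale $\sqrt n$.

We show that a stationary policy can match backward induction up to a bounded total reward. The result holds for any fixed number of treatments, any fixed $\gamma\in(0,1/K)$ and any fixed weight on outside patients. It assumes immediate exponential family responses and a Lipschitz prior density on a compact cube. The policy uses neither the prior nor $n$, although the bound depends on the prior. We also determine the optimal reward up to a bounded term.

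The proof works with the advantage of one treatment over the other, as in Berry (1972), on the information scale of Robbins and Siegmund (1974). A design is viewed as a random increasing path in the plane of group sizes, as in Mandelbaum (1986). We write its regret as a nonnegative term plus a sum along the path. A discrete Green's formula then shows that the expectation of this sum is nearly the same for all paths. This is a stochastic counterpart of the method of Miele (1962) in deterministic control.

Section 2 sets up the decision model. Section 3 constructs the policy and states the optimality theorem. Section 4 compares the policy with other designs, and Section 5 concludes. The longer proofs are in the appendices.

## 2. The decision model and the regret

Subjects enter one at a time. Each receives one of $K\ge2$ treatments, and the response is seen before the next subject enters. Given $\theta=(\theta_1,\dots,\theta_K)$, all responses are independent. Those from successive uses of treatment $j$, denoted $Y_{1j},Y_{2j},\dots$, have mean $\theta_j$ and variance $v(\theta_j)$. Larger responses are better. Two conditions are assumed throughout.

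**(C1)** The response distributions belong to one regular natural exponential family, with means in a compact interval $\Theta$ inside the open range of means. For binary responses, $\Theta$ may be any compact subinterval of $[0,1]$.

**(C2)** The prior of $\theta$ has a Lipschitz density $f$ on $\Theta^K$.

These conditions cover binary, Poisson and exponential responses, and normal responses with a known common variance. The coordinates of $\theta$ may be dependent.

Let $\mathcal F_i$ be the information available after $i$ subjects, which may include auxiliary randomization. Let $N_j(i)$ be the number of these subjects given treatment $j$, and $\hat\theta_j$ their sample mean. For subject $i$, a design $\pi$ specifies allocation probabilities $\pi_{i1},\dots,\pi_{iK}$ and a recommended treatment $\chi_i$, all $\mathcal F_{i-1}$-measurable. Fix $0<\gamma<1/K$, and let $\Pi$ be the class of designs with all $\pi_{ij}\ge\gamma$. Members of $\Pi$ may depend on $f$ and on the trial size.

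While subject $i$ is treated, $\lambda\ge0$ outside patients receive $\chi_i$, and their responses are not observed. The expected total reward is

$$V_n(\pi)=E\sum_{i=1}^n\Big(\sum_j\pi_{ij}\theta_j+\lambda\theta_{\chi_i}\Big),$$

where $E$ includes the prior. For $\lambda=0$ this is the expected sum of the responses in the trial. Put $\theta^*=\max_j\theta_j$. If $\theta$ were known, the best reward per subject would be $V^*=E[(1-K\gamma+\lambda)\theta^*+\gamma\sum_j\theta_j]$. The regret is

$$R_n(\pi)=nV^*-V_n(\pi)=R_n^{I}(\pi)+\lambda R_n^{C}(\pi),$$

with individual and collective parts

$$R_n^I=E\sum_{i=1}^n\sum_j(\pi_{ij}-\gamma)(\theta^*-\theta_j),\qquad R_n^C=E\sum_{i=1}^n(\theta^*-\theta_{\chi_i}).$$

Average reward optimality means only that $R_n=o(n)$.

The prior will enter through

$$J=\sum_{j<k}J_{jk},\qquad J_{jk}=\int v(y)\,f(\theta)\big|_{\theta_j=\theta_k=y}\ \mathbf 1\{\theta_l\le y\text{ for all }l\ne j,k\}\,dy\prod_{l\ne j,k}d\theta_l .$$

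For two treatments, $J=\int v(y)f(y,y)\,dy$. For binary responses, $2J$ is the constant of Komiyama et al. (2021), and the uniform prior gives $2J=(K-1)/(K+1)$.

Below, $C$ and $c$ denote positive constants whose values may change. We write $y^\pm=\max(\pm y,0)$.

## 3. The stationary policy and its optimality

We begin with two treatments $A$ and $B$, so that $0<\gamma<1/2$. The policy is defined by a function $u(\rho,z)$ of an allocation proportion $\rho$ and a standardized effect $z$.

Put $p_+=1-\gamma$, $p_-=\gamma$, $I=[p_-,p_+]$ and $\mu=\lambda/(1-2\gamma)$. Let $\xi$ be standard normal and $\psi(z)=E(z+\xi)^+$, so that $\psi(\pm z)=z^\pm+\psi(-|z|)$. For $0\le p\le1$ define

$$q_p(\rho)=p(1-\rho)^2+(1-p)\rho^2,\qquad \mathcal L=\tfrac12(\partial_z^2+z\partial_z-1),$$

$$M_p=q_p(\rho)\,\mathcal L+\rho(1-\rho)(p-\rho)\,\partial_\rho .$$

The operator $M_p$ describes the effect of one more subject who receives $A$ with probability $p$. We write $q_\pm$ and $M_\pm$ when $p=p_\pm$. The ratio $r(\rho)=q_+(\rho)/q_-(\rho)$ is strictly decreasing, and $r(1/2)=1$.

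The function $u$ comes from a monotone iteration. For small $\varepsilon>0$, let $\tau$ be exponential with mean $\varepsilon$ and independent of $\xi$, and set

$$Sg(z)=E\big[e^{-\tau/2}g\big(e^{\tau/2}z+\sqrt{e^\tau-1}\,\xi\big)\big],\qquad \rho_\pm=\rho+\varepsilon\,\frac{\rho(1-\rho)(p_\pm-\rho)}{q_\pm(\rho)}.$$

Let $\Lambda_\alpha(y)=y^+/\alpha-y^-$. For a function $u$ on $I\times\mathbb R$, with $S$ acting on $z$, define

$$Tu=\Lambda_{r(\rho)}\big(r(\rho)Q_+-Q_-\big),\qquad Q_\pm=S\big[u^\pm(\rho_\pm,z)+\mu z^\pm\big]-\mu z^\pm .$$

The iteration starts from one of the functions

$$u^{[\alpha]}(z)=\Lambda_\alpha\big(\alpha z^+-z^-+(1+\mu)(\alpha-1)\psi(-|z|)\big),\qquad\alpha>0.$$

**Lemma 3.1.** *For small $\varepsilon$, the iterates of $T$ started at $u^{[r(p_+)]}$ increase to a fixed point $u_\varepsilon$. Every sequence $\varepsilon\to0$ has a subsequence along which $u_\varepsilon$ converges locally in $L^1$ to a function $u$ on $I\times\mathbb R$ with the following properties.*

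*(1) $u$ is nonincreasing in $\rho$, and $|u(\rho,z)-z|\le Ce^{-z^2/2}$.*

*(2) $|u(\rho,z)-u(\rho',z')|\le C(|\rho-\rho'|^{1/4}+|z-z'|)$.*

*(3) The functions $G_\pm=\psi(\pm z)-u^\pm+\mu\psi(-|z|)$ are nonnegative. In the sense of distributions on the interior of $I\times\mathbb R$,*

$$M_+G_+=M_-G_-. \tag{1}$$

The proof is in Appendix A. Informally, $u$ is the standardized long-run advantage of giving $A$ rather than $B$. Equation (1) expresses that $A$ followed by $B$ and $B$ followed by $A$ yield the same information.

Fix any such limit $u=u_{\gamma,\lambda}$. Using $\int\psi(-|z|)\,dz=1/2$, define

$$\kappa(\gamma,\lambda)=2(1-2\gamma)\int(G_++G_-)(\tfrac12,z)\,dz=2(1-2\gamma+\lambda)+2(1-2\gamma)\int\big(|z|-|u(\tfrac12,z)|\big)dz .$$

At each $z$ one of $u^\pm$ vanishes, so $G_++G_-\ge(1+\mu)\psi(-|z|)$. Hence $\kappa\ge1-2\gamma+\lambda>0$.

The next lemma evaluates the regret of every design in terms of $u$. After $t$ subjects, write $a=N_A(t)$, $b=N_B(t)$ and

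$$\rho=\frac at,\quad s=\frac1a+\frac1b,\quad x=\hat\theta_A-\hat\theta_B,\quad \hat\sigma^2=v\Big(\frac{\hat\theta_A+\hat\theta_B}2\Big),\quad Z=\frac{x}{\hat\sigma\sqrt s}. \tag{2}$$

We take $v=0$ at finite endpoints of the range of means, and $Z=0$ if $x=0$. Let $\bar\rho$ be the point of $I$ nearest to $\rho$. With $p=\pi_{t+1,A}$, $\chi=\chi_{t+1}$ and $\Delta=\theta_A-\theta_B$, the regret of the next step is

$$\ell_t=(p_+-p+\lambda\mathbf 1\{\chi=B\})\Delta^++(p-p_-+\lambda\mathbf 1\{\chi=A\})\Delta^- .$$

Put $e_t=t^{-1/2}\log t$. Let $\mathcal C_t$ be the event that $a,b\ge\gamma t/2$, both sample means are within $e_t$ of $\Theta$, and $|x|\le3e_t$. Take $\mathcal C_0$ empty. Outside $\mathcal C_t$ let $g_t=\ell_t$, and on $\mathcal C_t$ let

$$g_t=\hat\sigma\sqrt s\,\big[(p_+-p)u^+(\bar\rho,Z)+(p-p_-)u^-(\bar\rho,Z)\big]+\lambda\big[x^+\mathbf 1\{\chi=B\}+x^-\mathbf 1\{\chi=A\}\big].$$

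Thus $g_t\ge0$. On $\mathcal C_t$, it measures how far the allocation departs from the sign of $u$ and the recommendation from the sign of $x$.

**Lemma 3.2.** *For two treatments, every $\pi\in\Pi$ and every $n\ge1$,*

$$\Big|R_n(\pi)-\kappa(\gamma,\lambda)J\log n-\sum_{t<n}Eg_t\Big|\le C .$$

*The constant depends only on $\gamma$, $\lambda$, the response family, $\Theta$, and bounds on $f$ and its Lipschitz constant. The same bound holds if $\Theta$ is replaced by a subinterval and $f$ is not normalized.*

The proof is in Appendix B.

For $K$ treatments put

$$m=1-(K-2)\gamma,\qquad\gamma'=\gamma/m<1/2,\qquad\lambda'=\lambda/m .$$

The policy $\pi^*$ proceeds as follows.

**Step 1.** Use equal randomization, with any recommendation, until each treatment has been given once.

**Step 2.** Find the two treatments with the largest sample means, breaking ties by index. Call them $A$ and $B$ in order of index. Compute $\rho$ and $Z$ by (2) from their data alone, and truncate $\rho$ to $[\gamma',1-\gamma']$ to obtain $\bar\rho$. Favour $A$ if $u_{\gamma',\lambda'}(\bar\rho,Z)>0$, and $B$ otherwise.

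**Step 3.** Give the favoured treatment probability $1-(K-1)\gamma$ and every other treatment probability $\gamma$. Recommend the treatment with the largest sample mean. Observe the response and return to Step 2.

**Theorem 3.3.** *Assume (C1) and (C2), and let $K\ge2$, $0<\gamma<1/K$ and $\lambda\ge0$. There is a constant $C$, depending on $K$, $\gamma$, $\lambda$, the response family, $\Theta$ and $f$, such that for all $n\ge1$:*

*(1) $R_n(\pi)\ge\kappa(\gamma',\lambda')J\log n-C$ for every $\pi\in\Pi$;*

*(2) $R_n(\pi^*)\le\kappa(\gamma',\lambda')J\log n+C$.*

*Consequently,*

$$\sup_{n\ge1}\Big[\sup_{\pi\in\Pi}V_n(\pi)-V_n(\pi^*)\Big]\le2C .$$

*(3) For each fixed $\theta\in\Theta^K$ with a unique best treatment, the regret of $\pi^*$ given $\theta$ is bounded in $n$. The allocation proportions converge almost surely to $1-(K-1)\gamma$ for that treatment and to $\gamma$ for the others.*

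The proof is in Appendix C. Parts (1) and (2) also show that $\kappa$ does not depend on the limit chosen in Lemma 3.1.

Because $u$ is monotone in $\rho$, the policy is a biased coin that pushes the allocation proportion toward a target, like the design of Hu et al. (2009). Here the target is a function of the Wald statistic. Once $|Z|$ exceeds a constant depending only on $\gamma'$ and $\lambda'$, the leader is always favoured. Given $u$, each allocation takes $O(K)$ operations and one evaluation of $u$.

## 4. Comparisons with other designs

Write $\pi^\lambda$ for the policy $\pi^*$ with weight $\lambda$, and $\bar\kappa(\lambda)=\kappa(\gamma/m,\lambda/m)$. These policies lie within a bounded distance of the efficient frontier between individual and collective regret.

**Corollary 4.1.** *Assume the conditions of Theorem 3.3.*

*(1) If $\pi\in\Pi$ and $R_n^C(\pi)\le R_n^C(\pi^\lambda)$, then $R_n^I(\pi)\ge R_n^I(\pi^\lambda)-C$.*

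*(2) The function $\bar\kappa$ is concave. If $J>0$ and $\bar\kappa$ is differentiable at $\lambda>0$, then*

$$\frac{R_n^C(\pi^\lambda)}{J\log n}\to\bar\kappa'(\lambda),\qquad\frac{R_n^I(\pi^\lambda)}{J\log n}\to\bar\kappa(\lambda)-\lambda\bar\kappa'(\lambda).$$

*(3) Suppose the reward also counts $N$ later patients who receive $\chi_{n+1}$. Then $\pi^\lambda$ is within $C(1+N/n)$ of the optimum over $\Pi$.*

*Proof.* Part (1) is immediate from Theorem 3.3.

For (2), take $J>0$. Then $\bar\kappa$ is the limit of the concave functions $\inf_\pi(R_n^I+\lambda R_n^C)/(J\log n)$. Apply Theorem 3.3(1) to $\pi^\lambda$ with another weight $\lambda_1$, and subtract Theorem 3.3(2). This gives

$$(\lambda_1-\lambda)R_n^C(\pi^\lambda)\ge(\bar\kappa(\lambda_1)-\bar\kappa(\lambda))J\log n-C.$$

Divide by $J\log n$, let $n\to\infty$, and then let $\lambda_1\to\lambda$ from each side. The second limit follows from the first.

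For (3), all group sizes exceed $\gamma n/2$ except with probability $Ce^{-cn}$. By the maximal form of the Chernoff bound, treatment $j$ is therefore recommended with probability at most $Ce^{-cn(\theta^*-\theta_j)^2}$ given $\theta$. Since $f$ is bounded, $E(\theta^*-\theta_{\chi_{n+1}})\le C/n$. For every design this quantity is nonnegative. ∎

With $\lambda=0$, part (3) concerns a patient horizon of the kind used by Cheng and Berry (2007). The gap stays bounded when $N/n$ is bounded.

Finally, consider the myopic design for two treatments. After a fixed burn-in, it gives probability $1-\gamma$ to the treatment with the larger sample mean, whenever both means exist and differ. It is optimal for the average reward, but its gap to the optimum is unbounded.

**Proposition 4.2.** *Let $K=2$ and $J>0$. For every $\gamma\in(0,1/2)$ and $\lambda\ge0$ there is $c>0$ such that the myopic design, with any recommendations, has $R_n\ge(\kappa(\gamma,\lambda)J+c)\log n-C$.*

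The proof is in Appendix D. Even when only the trial subjects count, it pays at times to favour the treatment that looks worse, over and above the exploration that $\gamma$ enforces.

## 5. Conclusion

Under (C1), (C2) and a fixed positive lower bound on the allocation probabilities, knowledge of the prior and of the trial size is worth only a bounded total reward. The Wald statistic and allocation proportion of the two leading treatments are enough to achieve this precision, and the same decision function serves all the response families considered.

The results have limits. The constants in the bounds are not evaluated, and no numerical study is reported, so the size of the gap in a small trial is not determined. Collective ethics is measured by the loss from wrong recommendations; the power of a fixed-level test is not optimized. Delayed responses, time trends and the case $\gamma=0$ are not covered.

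## Appendix A. Proof of Lemma 3.1

The operator $S$ is the resolvent of $\mathcal L$: for $g$ of at most linear growth, $Sg-g=\varepsilon\mathcal LSg$. It is positive and fixes $\psi(z)$, $\psi(-z)$ and their difference $z$. Hence $Sz^\pm\ge z^\pm$ and $Q_\pm\ge0$. We also use

$$2e^{z^2/2}\mathcal Lg=(e^{z^2/2}g')'-e^{z^2/2}g. \tag{A.1}$$

This gives a maximum principle: a continuous $g$ with $\mathcal Lg\ge0$ on an open set has no positive local maximum there.

*The fixed point.* We can write

$$Tu=(Q_+-Q_-/r)^+-(Q_--rQ_+)^+ .$$

This expression is nondecreasing in $Q_+$ and $r$, and nonincreasing in $Q_-$. So $T$ preserves order. For small $\varepsilon$, the maps $\rho\mapsto\rho_\pm$ are increasing from $I$ into $I$, with $\rho_-\le\rho\le\rho_+$. So $T$ also preserves the property of being nonincreasing in $\rho$.

For any $u$ write $U_\pm=u^\pm+\mu z^\pm$. For $u=u^{[\alpha]}$,

$$\alpha U_+-U_-=(1+\mu)\big(\alpha\psi(z)-\psi(-z)\big),$$

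which $S$ fixes. Thus $u^{[\alpha]}$ is a fixed point of the operator obtained from $T$ by replacing $r(\rho)$ with $\alpha$. Monotonicity in $r$ gives

$$Tu^{[r(p_+)]}\ge u^{[r(p_+)]},\qquad Tu^{[r(p_-)]}\le u^{[r(p_-)]}.$$

Since $r(p_+)<1<r(p_-)$, we have $u^{[r(p_+)]}\le z\le u^{[r(p_-)]}$, and both bounds are within $Ce^{-z^2/2}$ of $z$. The iterates therefore increase to a function $u_\varepsilon$ with property (1), uniformly in $\varepsilon$. It is a fixed point by dominated convergence.

*The limit.* Since $r(Tu)^+-(Tu)^-=rQ_+-Q_-$ and $(Tu)^\pm\le Q_\pm$, the fixed point satisfies

$$q_+(\rho)\big[SU_+^\varepsilon(\rho_+,z)-U_+^\varepsilon(\rho,z)\big]=q_-(\rho)\big[SU_-^\varepsilon(\rho_-,z)-U_-^\varepsilon(\rho,z)\big]\ge0. \tag{A.2}$$

Monotonicity in $\rho$ gives $SU_\pm^\varepsilon(\rho,z)\ge SU_\pm^\varepsilon(\rho_\pm,z)$. Hence, for each $\rho$,

$$\varepsilon\mathcal LSU_\pm^\varepsilon=SU_\pm^\varepsilon-U_\pm^\varepsilon\ge0. \tag{A.3}$$

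By (A.1), $SU_\pm^\varepsilon(\rho,\cdot)$ is convex in the variable $\int_0^ze^{-y^2/2}dy$. These functions are locally bounded uniformly in $\rho$ and $\varepsilon$, so they are uniformly locally Lipschitz. They are also monotone in $\rho$. By Helly's theorem, a subsequence converges pointwise.

The nonnegative difference in (A.3) tends to zero as a distribution in $z$, and hence locally in $L^1$. So $u_\varepsilon$ converges locally in $L^1$ to a function $u$ that is continuous in $z$ and has property (1).

Each bracket in (A.2), divided by $\varepsilon$, equals

$$\varepsilon^{-1}\big[SU_\pm^\varepsilon(\rho_\pm,z)-SU_\pm^\varepsilon(\rho,z)\big]+\mathcal LSU_\pm^\varepsilon(\rho,z).$$

Passing to the limit against test functions gives $M_+U_+=M_-U_-\ge0$. Now $G_\pm=(1+\mu)\psi(\pm z)-U_\pm$ and $\mathcal L\psi(\pm z)=0$. Together with (A.3), this yields

$$M_+G_+=M_-G_-\le0,\qquad \mathcal LG_\pm(\rho,\cdot)\le0\ \text{ for each }\rho. \tag{A.4}$$

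At $\rho=p_\pm$ we redefine $u$ by its one-sided limits, which preserves all these properties. We have $|G_\pm|\le Ce^{-z^2/2}$, so the maximum principle gives $G_\pm\ge0$. This proves (3).

*Regularity in $z$.* For $G=G_\pm(\rho,\cdot)$, (A.4) gives $(G'+zG)'\le2G$. The averages of $G'+zG$ over unit intervals tend to zero at $\pm\infty$. Hence $|G'+zG|\le2\int G$, and $G$ is Lipschitz uniformly in $\rho$.

*Regularity in $\rho$.* The function $G_+$ is nondecreasing in $\rho$, and $G_-$ is nonincreasing. Integrate $M_\pm G_\pm\le0$ over $z$ and use $\int\mathcal LG=-\int G$. This gives $|p_\pm-\rho|\,\big|\partial_\rho\int G_\pm dz\big|\le C$. A nonnegative Lipschitz function is bounded by a constant times the square root of its integral. So for $\rho<\rho'$,

$$G_+(\rho',z)-G_+(\rho,z)\le C\sqrt{\frac{\rho'-\rho}{p_+-\rho'}},\qquad G_-(\rho,z)-G_-(\rho',z)\le C\sqrt{\frac{\rho'-\rho}{\rho-p_-}}. \tag{A.5}$$

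It remains to control $G_+$ near $p_+$; the case of $G_-$ near $p_-$ is symmetric. Put $w=rG_+-G_-$. Equation (1) reads

$$q_-\mathcal Lw=-\rho(1-\rho)\big[(p_+-\rho)\partial_\rho G_++(\rho-p_-)\partial_\rho G_-\big]. \tag{A.6}$$

Since $\partial_\rho G_-\le0$, the average of $\mathcal Lw$ over $\rho\in(p_+-y,p_+)$ is at least $-C[G_+(p_+,\cdot)-G_+(p_+-y,\cdot)]$. Letting $y\to0$ gives

$$\mathcal Lw(p_+,\cdot)\ge0. \tag{A.7}$$

Fix $\rho\in[1/2,p_+)$ and let $\mathcal O=\{z:u(\rho,z)>0\}$. On $(p_-,\rho)\times\mathcal O$ we have $u>0$, so $\partial_\rho G_-=0$ there. By (A.6) and continuity in $\rho$, $\mathcal Lw(\rho,\cdot)\le0$ on $\mathcal O$.

The function $D=w(p_+,\cdot)-w(\rho,\cdot)$ thus satisfies $\mathcal LD\ge0$ on $\mathcal O$ and vanishes at infinity. By the second bound in (A.5), uniformly in $z$,

$$D=r(p_+)\big[G_+(p_+,\cdot)-G_+(\rho,\cdot)\big]+O\big(\sqrt{p_+-\rho}\big).$$

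The bracket is zero outside $\mathcal O$. The maximum principle therefore gives, for all $z$,

$$G_+(p_+,z)-G_+(\rho,z)\le C\sqrt{p_+-\rho}. \tag{A.8}$$

Split an interval of small length $y$ at $p_+-\sqrt y$. Use (A.5) on the left part and (A.8) on the right part. The increment of $G_+$ over the interval is then at most $Cy^{1/4}$. Since $u=z-G_++G_-$, property (2) follows. ∎

## Appendix B. Proof of Lemma 3.2

The function $v$ is bounded on bounded sets, so $\ell_t$ and $g_t$ are bounded. It is therefore enough to consider large $t$. We write $X\lesssim Y$, or $X=\tilde O(Y)$, if $|X|\le C(\log t)^CY$. A quantity is *negligible* if it is $O(t^{-k})$ for every $k$. All constants have only the dependence stated in the lemma. Put

$$\sigma^2=v(\theta_A),\qquad z=x/(\sigma\sqrt s).$$

### B.1. Posterior estimates

The estimates of this subsection apply to two kinds of data, with the same notation for both. One is $\mathcal F_t$ under the design. The other consists of the first $a$ responses to $A$, the first $b$ responses to $B$, and all randomization variables of the design. Here $(a,b)$ is a fixed pair with $a+b=t$ and $|\rho-\bar\rho|\le e_t$.

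Let $\mathcal R_t$ be the event that $|\rho-\bar\rho|\le e_t$ and $|\hat\theta_j-\theta_j|\le e_t$ for $j=A,B$. By the Azuma and Chernoff inequalities and a union bound over group sizes, its complement has negligible probability uniformly in $\theta$.

Put $\eta=t^{-1/8}$. Let $\mathcal D_t$ be the part of $\mathcal C_t$ on which both sample means lie in $\Theta$ at distance at least $\eta$ from its endpoints, and $f(\hat\theta_A,\hat\theta_B)\ge\eta$.

On $\mathcal R_t\cap\mathcal C_t$ we have $|\Delta|\le5e_t$. If $\mathcal D_t$ also fails, then either $\theta_A$ is within $C\eta$ of an endpoint or $f(\theta)\le C\eta$. Under (C1), $v$ is Lipschitz on $\Theta$ and is at least a constant times the distance to the endpoints. Integrating over $\theta$ gives

$$P(\mathcal C_t)\lesssim t^{-1/2},\qquad E[1+\sigma^{-1};\ \mathcal C_t\setminus\mathcal D_t]\lesssim t^{-1/2}\eta^{1/2}=t^{-9/16}. \tag{B.1}$$

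The posterior density is proportional to

$$f(\theta)\exp\Big(-a\int_{\hat\theta_A}^{\theta_A}\frac{y-\hat\theta_A}{v(y)}dy-b\int_{\hat\theta_B}^{\theta_B}\frac{y-\hat\theta_B}{v(y)}dy\Big).$$

On $\mathcal D_t$, compare it with the density of $N(\hat\theta_A,\hat\sigma^2/a)\otimes N(\hat\theta_B,\hat\sigma^2/b)$. Both put negligible mass outside the square $|\theta_j-\hat\theta_j|\le e_t$. Inside the square, the logarithm of their ratio varies by $O(e_t/\eta+te_t^3/\eta^2)=\tilde O(t^{-1/4})$. Hence, on $\mathcal D_t$,

$$E[\theta_j-\hat\theta_j\mid\text{data}]\lesssim t^{-3/4},\qquad E[\Delta^\pm\mid\text{data}]=\hat\sigma\sqrt s\,\psi(\pm Z)+\tilde O(t^{-3/4}). \tag{B.2}$$

On $\mathcal D_t\cap\mathcal R_t$ we also have

$$\sigma^2\ge c\eta,\qquad\sigma/\hat\sigma-1\lesssim t^{-3/8}. \tag{B.3}$$

### B.2. Smoothing

We smooth $G_\pm$ after a small inward shift, in the spirit of Krylov (2000). For small $h$, let $I_h=[p_--h^2,p_++h^2]$. Let $\omega(\rho)=\frac12+(1-C_0h^2)(\rho-\frac12)$, with the constant $C_0$ chosen so that $\omega(I_h)\subset[p_-+2h^2,p_+-2h^2]$. Take a smooth probability density $\varphi_0$ supported in $[-1,1]$, and set

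$$\varphi=h^{-3}\varphi_0\Big(\frac{\omega(\rho)-\rho'}{h^2}\Big)\varphi_0\Big(\frac{z-z'}h\Big),\qquad G_\pm^h(\rho,z)=\iint G_\pm(\rho',z')\,\varphi\,d\rho'dz'.$$

By Lemma 3.1, on $I_h\times\mathbb R$,

$$|G_\pm^h(\rho,z)-G_\pm(\bar\rho,z)|\le Ch^{1/2},\qquad|G_\pm^h|\le Ce^{-z^2/4}, \tag{B.4}$$

and all derivatives of $G_\pm^h$ up to order three are bounded by $Ch^{-6}e^{-z^2/4}$. Moreover,

$$|M_+G_+^h-M_-G_-^h|\le C(1+|z|)h^{1/2}. \tag{B.5}$$

To prove (B.5), let $M_\pm$ act on $\varphi$ through $(\rho,z)$, and let its adjoint $M_\pm^*$ act through $(\rho',z')$. Then $M_\pm G_\pm^h=\iint G_\pm M_\pm\varphi$. By (1), $\iint G_\pm M_\pm^*\varphi$ is the same for both signs.

On the support of $\varphi$, $|\rho-\rho'|\le Ch^2$ and $|z-z'|\le h$. The $L^1$ norms of $\partial_z\varphi$, $\partial_z^2\varphi$ and $\partial_\rho\varphi$ are of orders $h^{-1}$, $h^{-2}$ and $h^{-2}$. So $M_\pm\varphi-M_\pm^*\varphi$ has $L^1$ norm at most $C(1+|z|)$. Its integral is $O(h^2)$, because $M_\pm1=-q_\pm/2$. Since $G_\pm$ varies by $O(h^{1/2})$ on the support, (B.5) follows.

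### B.3. The regret as a sum along the path

From now on $h$ is within a factor of two of $t^{-1/200}$. Define

$$G_A=-\gamma G_++(1-\gamma)G_-,\qquad G_B=(1-\gamma)G_+-\gamma G_-,$$

and likewise $G_A^h$ and $G_B^h$. Direct calculation, using that $M_p$ is affine in $p$, gives

$$pG_A+(1-p)G_B=(p_+-p)G_++(p-p_-)G_-,\qquad M_0G_A^h-M_1G_B^h=M_-G_-^h-M_+G_+^h. \tag{B.6}$$

For every pair $(a,b)$, compute $\rho,s,z$ from the first $a$ and $b$ responses. Set

$$\Phi_j(a,b)=\sigma\sqrt s\,G_j^h(\rho,z),\qquad j=A,B,$$

with $\Phi_j=0$ when $\rho\notin I_h$. Let $c_t=\Phi_j(N_A(t),N_B(t))$, where $j$ is the treatment given to subject $t+1$. We claim that

$$E(\ell_t-g_t)=Ec_t+\tilde O(t^{-1}h^{1/2}). \tag{B.7}$$

Outside $\mathcal C_t$ we have $\ell_t=g_t$. The contribution of $c_t$ there is negligible, because $|z|\ge c\log t$ on $\mathcal R_t\setminus\mathcal C_t$. On $\mathcal R_t\cap\mathcal C_t$, each of $\ell_t,g_t,c_t$ is $\tilde O(t^{-1/2})$. So $\mathcal C_t\setminus\mathcal D_t$ contributes $\tilde O(t^{-17/16})$, by (B.1).

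On $\mathcal D_t$, (B.2) and (B.6) give

$$E[\ell_t-g_t\mid\mathcal F_t]=\hat\sigma\sqrt s\,[pG_A+(1-p)G_B](\bar\rho,Z)+\tilde O(t^{-3/4}).$$

Replace $G_j$ by $G_j^h$, and then $(\hat\sigma,Z)$ by $(\sigma,z)$. By (B.3) and (B.4), the error on $\mathcal R_t$ is $\tilde O(t^{-1/2}(h^{1/2}+h^{-6}t^{-3/8}))$. Since $Ec_t=E[p\Phi_A+(1-p)\Phi_B]$ and $P(\mathcal D_t)\lesssim t^{-1/2}$, this proves (B.7).

### B.4. Exchanging two allocations

Define

$$\Gamma(a,b)=\Phi_A(a,b+1)-\Phi_A(a,b)-\Phi_B(a+1,b)+\Phi_B(a,b).$$

Let $(a,b)$ be a fixed pair as in B.1, and let $W$ be any function of its data with $|W|\le1$. We claim that

$$E[W\,\Gamma(a,b)]\lesssim t^{-2}h^{1/2}. \tag{B.8}$$

The variable $\Gamma$ is bounded. One more response moves $x$ by more than $e_t$ only with negligible probability. So the complement of $\mathcal R_t\cap\mathcal C_t$ contributes a negligible amount.

Regard $\Phi_j$ as a smooth function of $(a,b,x)$. A derivative of order $i$ in $(a,b)$ and order $k$ in $x$, with $i+k\le3$, is bounded by $Ch^{-6}\sigma^{1-k}t^{(k-1)/2-i}$. From $1/a=(1-\rho)s$, $1/b=\rho s$ and $1/t=\rho(1-\rho)s$ we obtain

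$$\Big(\partial_a+\frac{\sigma^2}{2a^2}\partial_x^2\Big)\Phi_j=\sigma s^{3/2}M_1G_j^h,\qquad\Big(\partial_b+\frac{\sigma^2}{2b^2}\partial_x^2\Big)\Phi_j=\sigma s^{3/2}M_0G_j^h .$$

A further response to $A$ changes $x$ by $(Y_{a+1,A}-\hat\theta_A)/(a+1)$, and one to $B$ changes it by $-(Y_{b+1,B}-\hat\theta_B)/(b+1)$. The responses have bounded third moments, and $v(\theta_B)=\sigma^2+O(e_t)$ on $\mathcal R_t\cap\mathcal C_t$. On this event, Taylor's formula gives

$$E[\Gamma\mid\theta,\text{data}]=\sigma s^{3/2}(M_0G_A^h-M_1G_B^h)-\frac{\theta_B-\hat\theta_B}b\,\partial_zG_A^h-\frac{\theta_A-\hat\theta_A}a\,\partial_zG_B^h+\tilde O(h^{-6}\sigma^{-2}t^{-2}). \tag{B.9}$$

Stopping the expansion one order earlier bounds the left side by $\tilde O(h^{-6}(1+\sigma^{-1})t^{-3/2})$. By (B.1), $\mathcal C_t\setminus\mathcal D_t$ therefore contributes $\tilde O(t^{-2}h^{-6}t^{-1/16})$ to (B.8).

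On $\mathcal D_t$ we treat the terms of (B.9) in turn.

- The first term is $\tilde O(t^{-3/2}h^{1/2})$, by (B.5), (B.6) and $\sigma|z|\le C\log t$.
- In the next two terms, replacing $z$ by $Z$ costs $\tilde O(h^{-6}t^{-15/8})$, by (B.3). The factors $\partial_zG_j^h(\rho,Z)$ then depend only on the data. By (B.2), these terms have posterior mean $\tilde O(h^{-6}t^{-7/4})$.
- The remainder is $\tilde O(h^{-6}t^{-15/8})$.

Multiplying by $P(\mathcal D_t)\lesssim t^{-1/2}$ and using $h^{-6}t^{-1/16}\le Ch^{1/2}$ proves (B.8).

### B.5. Green's formula

Let primes refer to the deterministic design that alternates $A$ and $B$. Put

$$W(a,b)=\mathbf 1\{N_A(a+b+1)>a\}-\mathbf 1\{N_A'(a+b+1)>a\},$$

$$H_t=\sum_{a+b=t}W(a,b)\,(\Phi_A-\Phi_B)(a,b).$$

Follow the path of group sizes until it leaves the rectangle $[0,a]\times[0,b]$. It leaves by an allocation to $A$ exactly when $N_A(a+b+1)>a$. Until then it has used only the data of the pair $(a,b)$. So $W(a,b)$ is a function of those data, and (B.8) applies to it. For pairs with $|\rho-\bar\rho|>e_t$, $W(a,b)=0$ except with negligible probability.

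Whichever treatment subject $t+1$ receives,

$$\sum_{a<N_A(t+1)}(\Phi_A-\Phi_B)(a,t-a)-c_t=\sum_{a<N_A(t)}\big[\Phi_A(a,t-a)-\Phi_B(a+1,t-a-1)\big]-\Phi_B(0,t).$$

The bracket equals $(\Phi_A-\Phi_B+\Gamma)(a,t-1-a)$. Subtracting the same identity for the alternating design gives

$$c_t-c_t'=H_t-H_{t-1}-\sum_{a+b=t-1}W(a,b)\Gamma(a,b). \tag{B.10}$$

Use $h=2^{-l/200}$ for $2^l<t\le2^{l+1}$, and sum the expectation of (B.10) over $t$. By (B.8), the last term contributes $\tilde O(t^{-1-1/400})$ at time $t$, which is summable.

The terms in $H$ telescope within each block. At a junction $t=2^l$, the change of $h$ alters $EH_t$ by $\tilde O(h^{1/2})$. Indeed, up to negligible errors, each of the $t+1$ summands changes by $O(t^{-1/2}h^{1/2})$ on an event of probability $\tilde O(t^{-1/2})$. These changes are summable over $l$.

The two end terms are bounded. We have $|\Phi_j|\le Ct^{-1/2}e^{-ctx^2}$, and Chebyshev's inequality gives $E[e^{-ctx^2}\mid\theta]\le C/(1+t\Delta^2)$ for fixed pairs with $\rho\in I_h$. So $E|\Phi_j(a,b)|\le C/t$ and $E|H_t|\le C$. Altogether,

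$$\Big|\sum_{t<n}(Ec_t-Ec_t')\Big|\le C. \tag{B.11}$$

### B.6. The alternating design

Here $\rho=\frac12+O(t^{-1})$ and $s=4/t+O(t^{-3})$. Let $j$ be the next treatment. By (B.4), replacing $G_j^h(\rho,\cdot)$ by $G_j(\frac12,\cdot)$ changes $Ec_t'$ by $\tilde O(t^{-1}h^{1/2})$. Parameters with $|\Delta|>5e_t$ contribute negligibly. Those with $\theta_A$ within $\eta$ of an endpoint contribute $\tilde O(\eta/t)$.

For the remaining parameters we use the $L^1$ Berry–Esseen bound (Chen et al. (2011)). It states that the Wasserstein distance from $N(0,1)$ of a sum of independent centred variables with total variance one is at most a constant times the sum of their third absolute moments. Given $\theta$, the law of $z$ is therefore within $\tilde O(t^{-1/2}\eta^{-3/2})$ of that of $\Delta/(\sigma\sqrt s)+\xi$.

The function $G_j(\frac12,\cdot)$ is Lipschitz, and $f(\theta)=f(\theta_A,\theta_A)+O(e_t)$. Integrating over $\Delta$ and then over $\theta_A$ gives

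$$Ec_t'=\frac{4J}t\int G_j(\tfrac12,z)\,dz+\tilde O(t^{-1}h^{1/2}).$$

The index $j$ alternates, and $G_A+G_B=(1-2\gamma)(G_++G_-)$. Hence $\sum_{t<n}Ec_t'=\kappa J\log n+O(1)$. With (B.7), (B.11) and $R_n=\sum_{t<n}E\ell_t$, this proves the lemma. ∎

## Appendix C. Proof of Theorem 3.3

Extend any finite design by equal randomization. Fix $j<k$, and restrict all expectations to the set $\Theta_{jk}$ on which $\theta_j$ and $\theta_k$ are the two largest means. These sets partition $\Theta^K$ up to a null set. It is enough to prove (1) and (2) on $\Theta_{jk}$, with $J_{jk}$ in place of $J$.

*Reduction to two treatments.* Fix the other $K-2$ means. Then $(\theta_j,\theta_k)$ ranges over the square of a subinterval of $\Theta$, with an unnormalized Lipschitz density. Observe the trial only when a subject receives $j$ or $k$, and treat the responses to the other treatments as auxiliary randomization.

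Subject $i+1$ goes to the pair with probability $P_i=\pi_{i+1,j}+\pi_{i+1,k}\in[2\gamma,m]$. Given this, the subject receives $j$ with probability $\pi_{i+1,j}/P_i\in[\gamma',1-\gamma']$. Replace any recommendation outside the pair by $j$. The result is a two-treatment design. Apply Lemma 3.2 to it with parameters $(\gamma',\lambda')$, and integrate over the other means:

$$\sum_{t<n}E\ell_t=\kappa(\gamma',\lambda')J_{jk}\log n+\sum_{t<n}Eg_t+O(1). \tag{C.1}$$

Let $t_i=N_j(i)+N_k(i)$. Let $\ell_{(i)}$ and $g_{(i)}$ be the values taken by $\ell_{t_i}$ and $g_{t_i}$ if subject $i+1$ goes to the pair. Then

$$E\sum_{t<t_n}\ell_t=\sum_{i<n}E[P_i\ell_{(i)}],\qquad\sum_{t\ge0}Eg_t=\sum_{i\ge0}E[P_ig_{(i)}]. \tag{C.2}$$

Let $L_i=\sum_l(\pi_{i+1,l}-\gamma)(\theta^*-\theta_l)+\lambda(\theta^*-\theta_{\chi_{i+1}})$ be the regret of that step in the full trial, and put $\Delta=\theta_j-\theta_k$. If $j$ is best, every other treatment loses at least $|\Delta|$. So

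$$L_i\ge|\Delta|\big[1-(K-1)\gamma-\pi_{i+1,j}+\lambda\mathbf 1\{\chi_{i+1}\ne j\}\big]\ge P_i\ell_{(i)}, \tag{C.3}$$

because $(1-\gamma')P_i\le1-(K-1)\gamma$ and $\lambda'P_i\le\lambda$. The inequality $L_i\ge P_i\ell_{(i)}$ holds likewise if $k$ is best. It is an equality when $P_i=m$ and $\chi_{i+1}\in\{j,k\}$.

*Part (1).* We have $t_n\ge\gamma n$ except with probability $e^{-cn}$. By (C.2) and (C.3), $\sum_{i<n}EL_i\ge\sum_{t<\gamma n}E\ell_t-C$. Now use (C.1) and $g_t\ge0$.

*Part (2).* Since $t_n\le n$, by (C.1) and (C.2) it suffices to show that under $\pi^*$

$$\sum_iE\big[L_i-P_i\ell_{(i)}+P_ig_{(i)}\big]<\infty. \tag{C.4}$$

The bracket is bounded. Except with negligible probability, after $i$ subjects every group size is at least $(\gamma-e_i)i$ and every sample mean is within $e_i$ of its true mean. Assume this, with $i$ large. Then $e_i\le e_{t_i}\le Ce_i$, and both group sizes of the pair are at least $\gamma't_i/2$.

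By Lemma 3.1(1), $u(\bar\rho,Z)$ has the sign of $Z$ once $|Z|$ exceeds a constant. So the favoured treatment has a sample mean within $Ci^{-1/2}$ of the largest. Hence $L_i\le Ce_i$, and the bracket in (C.4) is at most $Ce_i$.

The parameters whose three largest means lie within $7e_i$ of each other have prior mass $O(e_i^2)$; there are none if $K=2$. They contribute $O(e_i^3)$, which is summable. For all other parameters the bracket vanishes, as two cases show.

- If $|\Delta|>4e_i$, the best treatment leads every other by more than $2e_i$ in sample mean. It is favoured and recommended. For the pair $j,k$, both $x$ and $u(\bar\rho,Z)$ have the sign of $\Delta$. So $L_i=\ell_{(i)}=g_{(i)}=0$.
- If $|\Delta|\le4e_i$, then $j$ and $k$ have the two largest sample means, and $L_i=P_i\ell_{(i)}$. On $\mathcal C_{t_i}$, Steps 2 and 3 give $g_{(i)}=0$. Outside $\mathcal C_{t_i}$ we have $|x|>3e_i$, so $x$ and $u(\bar\rho,Z)$ have the sign of $\Delta$, and $g_{(i)}=\ell_{(i)}=0$.

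This proves (C.4).

*Part (3).* Fix $\theta$ with a unique best treatment. For large $i$, the argument of the first case shows that this treatment is favoured and recommended except with negligible probability. So the regret given $\theta$ is bounded. The allocation limits follow from the Borel–Cantelli lemma and the strong law for bounded martingale differences. ∎

## Appendix D. Proof of Proposition 4.2

*The signs of $u$ and $z$ differ somewhere.* Suppose that $zu(\rho,z)\ge0$ everywhere, so that $u(\rho,0)=0$. For $z>0$ we then have $G_-=(1+\mu)\psi(-z)$, which $\mathcal L$ annihilates, and $G_+-G_-=z-u$.

By the maximum principle on $(0,\infty)$, (A.4) gives $u\le z$, and (A.7) gives $u(p_+,z)\ge z$. Monotonicity in $\rho$ forces $u=z$ for $z>0$. The symmetric argument gives the same for $z<0$.

Then $G_\pm=(1+\mu)\psi(-|z|)$, and $M_\pm G_\pm$ is $-\frac12(1+\mu)q_\pm$ times the point mass at $z=0$. This contradicts (1), since $q_+\ne q_-$ for $\rho\neq1/2$. So there are $\rho_0\in(p_-,p_+)$ and $z_0$ with $z_0u(\rho_0,z_0)<0$.

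*The myopic design comes near $(\rho_0,z_0)$ often enough.* Let $\beta=\gamma/(1-\gamma)$. Choose $a_1\in(0,\rho_0)$ with

$$\beta a_1+(\rho_0-a_1)/\beta=1-\rho_0 .$$

Fix a small $\nu>0$. Take a continuous function $\phi$ on $[\nu,2]$ that equals $1$ on $[\nu,a_1]$, equals $-1$ on $[a_1+\nu,\rho_0-\nu]$, and equals $z_0/\sqrt{\rho_0(1-\rho_0)}$ on $[\rho_0,2]$.

Since $J>0$, there is an interior interval on which $v(y)$ and $f(y,y)$ are bounded away from zero. For large $N$, consider parameters with $\theta_A$ in this interval and $|\Delta|\le N^{-1/2}$. They have prior mass at least $cN^{-1/2}$.

Let $x(a,b)$ be the difference of the means of the first $a$ responses to $A$ and the first $b$ responses to $B$. Consider the event

$$\big|\sqrt N\,x(a,b)/\sigma-\phi(a/N)\big|<\nu\qquad\text{for all }a,b\in[\nu N,2N].$$

Its probability is bounded away from zero, uniformly over these parameters and large $N$. This follows from Donsker's theorem, applied along subsequences on which $\theta_A$ and $\sqrt N\Delta$ converge, and from the full support of Wiener measure. With probability tending to one, we also have $\max_{t\le2N}|N_A(t)-\sum_{i\le t}\pi_{iA}|\le\nu N$, and $\mathcal R_t$ holds for all $t\in[N/2,2N]$.

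On the intersection of these events, the myopic path $(N_A,N_B)/N$ follows a broken line up to an error $O(\nu)$. The line has slope $\beta$ until $N_A/N=a_1$, and then slope $1/\beta$ until $N_A/N=\rho_0$. The initial and transitional stretches involve only $O(\nu N)$ subjects, because both allocation probabilities are at least $\gamma$.

There are thus at least $\nu N-1$ times $t\in[N/2,2N]$ with $N_A(t)/N\in[\rho_0,\rho_0+\nu]$. At each of them $\mathcal C_t$ holds and $(\rho,Z)=(\rho_0,z_0)+O(\nu)$. For $\nu$ small, the myopic design then acts against the sign of $u$, and $g_t\ge cN^{-1/2}$. Therefore

$$\sum_{N/2\le t\le2N}Eg_t\ge c .$$

Summing over $N=8^l\le n/3$ and applying Lemma 3.2 completes the proof. ∎
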